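\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}
\title{Stability and divergence of adaptive cross approximation\\ with partial pivoting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adaptive cross approximation (ACA) with partial pivoting is analyzed in exact arithmetic. If each row is chosen at the largest entry of the preceding column, then for every matrix the growth factor after $k$ steps is $k^{O(\log k)}$, rather than $2^k$. Moreover, a small update occurs within about twice the rank that is optimal for a polynomially smaller tolerance. If instead the rows are prescribed in advance, for instance by their fill distance, then the error for $|x-y|^{-\alpha}$ in $\R^d$, $d\ge3$, grows exponentially along a subsequence, for a Baire-generic compact set of sources. Alternating the two rules gives a deterministic method that converges for all kernels which are uniformly analytic in $x$ on a cube.
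\end{abstract}

\noindent\textbf{Keywords:} adaptive cross approximation, partial pivoting, growth factor, fill distance, $\mathcal H^2$-matrices

\section{Introduction}
Adaptive cross approximation \cite{Be00,BR03} is a standard tool for compressing the far field of non-local operators. It is Gaussian elimination, stopped early, in which each step inspects only one row and one column. The column is found by partial pivoting within the row, and the variants of the method differ in how they select the row. The error analysis in \cite{Be00,Be08} contains the worst-case growth $2^k$ of partial pivoting; see also \cite{BMS13}. For analytic kernels in $d\ge2$ variables, the best rank-$k$ error generally decays only like $\exp(-ck^{1/d})$. The factor $2^k$ therefore leaves even the convergence of the method undecided.

More is known when the pivots are searched for more thoroughly. Wilkinson \cite{Wi61} and Foster \cite{Fo97} proved quasi-polynomial growth bounds for complete and rook pivoting, and Shah and Urschel \cite{SU26} showed that quasi-polynomial growth does occur. Error bounds for complete pivoting are given in \cite{CKM20}. Recently, Gilles \cite{Gi26} removed their exponential factor, provided that every pivot is within a fixed factor of the largest entry of the whole remainder. Partial pivoting does not guarantee this.

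The classical row rule of ACA takes the largest entry of the preceding column. It can overlook part of a block \cite{BG05}, and this has motivated geometric rules \cite{BGr06,YN25}; see also \cite{CCX23}. Bauer, Bebendorf, and Feist \cite{BBF20} propose to choose rows with small fill distance, and they single out this quantity as the one which decides convergence. Their estimate, however, assumes that the column pivots have nearly maximal volume. For partial pivoting this is known only up to a factor $2^{k-1}$. They also leave open whether the Lebesgue constants of the method grow moderately, as observed in practice.

The aim of this article is to determine what each of the two row rules achieves. There are three main results.

First, \emph{the classical rule is stable for every matrix} (Theorem~\ref{thm:stab}). Its growth factor is $k^{O(\log k)}$. If an approximation of rank $m$ has error $E_m$, then one of the first $k>(2+\vartheta)m$ updates is at most $k^{50/\vartheta}E_m$, for any $0<\vartheta\le1$. The number $2$ cannot be lowered. This result bounds the growth and the time until termination; it does not say that the error is small at termination.

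Second, \emph{the fill distance does not suffice} (Theorem~\ref{thm:div}). Let $f(x,y)=|x-y|^{-\alpha}$ with $\alpha>0$ and $d\ge3$, which includes the Coulomb kernel. Prescribe any sequence of distinct rows in a compact set $X$ with interior points. Then for a Baire-generic compact subset $Y$ of any ball disjoint from $X$, the error exceeds $(5/4)^k$ for infinitely many~$k$. Hence the exponential factor is not an artefact of the analysis, however well the sets are separated, and the Lebesgue constants can be exponentially large.

Third, \emph{alternating the two rules restores convergence} (Theorem~\ref{thm:conv}). If the kernel is uniformly analytic in $x$ on a cube and $Y$ is arbitrary, the error is $O(\exp(-ck^\beta))$ with a small $\beta>0$. If the column maxima are also sought on an enclosing sphere, we obtain the exponent $1/(d-1)$ of the multipole expansion for $\alpha=d-2$. For $\alpha>d-2$ we obtain $1/d$, using a sphere in $\R^{d+1}$ (Corollary~\ref{cor:riesz}). To our knowledge, no deterministic row rule was previously known to make partial pivoting converge for general analytic kernels in several variables.

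Sect.~\ref{sec:look} contains the stability and convergence results, and Sect.~\ref{sec:div} the divergence theorem. Sect.~\ref{sec:H2} draws a consequence for $\mathcal H^2$-matrices. Throughout, the arithmetic and the maximizations are exact, and we do not optimize constants.

\section{Cross approximation with look-ahead}\label{sec:look}
Let $X,Y$ be sets and let $f:X\times Y\to\C$ be bounded. Matrices correspond to finite sets. We write $\norm{\cdot}$ for the supremum norm and assume that the maxima below are attained. Set $r_0=f$. In step $k$, a point $x_k$ with $r_{k-1}(x_k,\cdot)\not\equiv0$ is selected, and $y_k$ is a maximum point of $|r_{k-1}(x_k,\cdot)|$. Then
\begin{equation}\label{eq:aca}
r_k:=r_{k-1}-u_kv_k,\qquad u_k(x):=r_{k-1}(x,y_k),\qquad v_k(y):=\frac{r_{k-1}(x_k,y)}{r_{k-1}(x_k,y_k)}.
\end{equation}
The row $x_k$ and the column $y_k$ of $r_k$ vanish, and a vanishing row or column stays zero. Therefore
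\begin{equation}\label{eq:v}
\norm{v_k}=v_k(y_k)=1,\qquad v_k(y_l)=0\quad(l<k).
\end{equation}
In particular, the $k$-th update has size $\norm{u_k}$. The benchmark is
\[
E_m(f):=\inf\Big\{\Big\|f-\sum_{i=1}^m g_i(x)h_i(y)\Big\|\Big\},\qquad E_0(f)=\norm f,
\]
where the infimum is taken over all functions $g_i,h_i$. Let $\xi_1,\xi_2,\dots$ be a sequence in $X$. We consider three row rules.
\begin{itemize}
\item[(C)] \emph{Classical rule.} $x_{k+1}$ maximizes $|u_k|$ among the rows not yet used. If this row of $r_k$ vanishes, any non-vanishing row is taken instead.
\item[(P)] \emph{Prescribed rows.} $x_k$ is the first $\xi_i$ whose row in $r_{k-1}$ does not vanish.
\item[(A)] \emph{Alternating rule.} For odd $k$, use (P). For even $k$, take a maximum point of $\max\{|u_{k-2}|,|u_{k-1}|\}$, where $u_0:=0$. If this row of $r_{k-1}$ vanishes, use (P).
\end{itemize}
The process stops if the rule finds no row. Under (A), the rows $\xi_1,\dots,\xi_{\lceil k/2\rceil}$ of $r_k$ vanish.

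\begin{definition}
A run of $K$ steps has \emph{look-ahead of length $b$} if the steps can be split into consecutive groups $I_1,\dots,I_n$ of at most $b$ steps with the following property. For each $j$ there are $\ell_j\in I_j$ and $z_j\in X$ such that
\[
|u_{\ell_j}(z_j)|=\Gamma_j:=\max_{k\in I_j}\norm{u_k}\qquad\text{and}\qquad u_k(z_j)=0\quad\text{for all }k\in I_{j+2}\cup\dots\cup I_n.
\]
\end{definition}
Under (C), the function $|u_k|$ has a maximum point whose row in $r_{k+1}$ vanishes, so (C) has look-ahead of length $1$. The same holds for rook pivoting. Rule (A) has look-ahead of length~$2$, with the groups $\{1\},\{2,3\},\{4,5\},\dots$

\subsection{Growth and termination}
Under (C), a pivot can be arbitrarily small compared with its column. The product of the pivots, on which \cite{Wi61,Gi26} rely, then says nothing about the updates. We count singular values instead. The idea of sorting the steps by size and treating the small ones as a perturbation goes back to Foster \cite{Fo97}.

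\begin{lemma}\label{lem:tri}
Let $V\in\C^{s\times s}$ be unit triangular with entries of modulus at most $1$, and let $q\ge1$ be an integer. Then fewer than $q$ singular values of $V$ are smaller than $s^{-s/q}$.
\end{lemma}
\begin{proof}
The singular values are at most $\norm V_F\le s$, and their product is $1$. If $q$ of them were smaller than $s^{-s/q}$, the product would be smaller than $s^{-s}s^{s-q}\le1$.
\end{proof}

\begin{theorem}\label{thm:stab}
Consider $K$ steps of \eqref{eq:aca} with look-ahead of length $b$. Let $m\ge0$ and $0<\vartheta\le1$, and put $\gamma:=50b/\vartheta$ and $G_K:=(2K)^{\gamma\log_2(2K)}$.
\begin{itemize}
\item[(i)] If $K>(2+\vartheta)bm$, then $\min_{k\le K}\norm{u_k}\le K^\gamma E_m(f)$.
\item[(ii)] At most $(2+\vartheta)bm$ steps satisfy $\norm{u_k}>G_KE_m(f)$.
\item[(iii)] $\norm{r_K}\le(1+KG_K)\norm f$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $\Gamma_1^*\ge\dots\ge\Gamma_n^*$ be the numbers $\Gamma_j$ in decreasing order, and set $\Gamma^*_j=0$ for $j>n$. We show that
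\begin{equation}\label{eq:rec}
\Gamma^*_\mu\le K^\gamma\big(E_m(f)+\Gamma^*_{2\mu+1}\big)\qquad\text{for }(2+\vartheta)m<\mu\le n.
\end{equation}
Rank the groups by $\Gamma_j$. Let $S$ be the set of steps in the top $\min\{2\mu,n\}$ groups, so that $s:=|S|\le\min\{2b\mu,K\}$. Among the top $\mu$ groups choose $t:=\lceil\mu/2\rceil$ whose indices have the same parity, and call the set of these indices $Z$. Define
\[
W:=[u_k(z_j)]_{j\in Z,\,k\in S},\qquad V:=[v_k(y_l)]_{k,l\in S}.
\]
Since the pivot columns of $r_K$ vanish,
\[
(WV)_{jl}=f(z_j,y_l)-\sum_{k\notin S}u_k(z_j)v_k(y_l).
\]
As $t\le s$, this gives
\begin{equation}\label{eq:WV}
\sigma_{m+1}(WV)\le s\big(E_m(f)+K\Gamma^*_{2\mu+1}\big).
\end{equation}

The matrix $[u_{\ell_i}(z_j)/u_{\ell_i}(z_i)]_{j,i\in Z}$ has entries of modulus at most $1$. It is unit triangular, because $i>j$ implies $i\ge j+2$. Multiplying its columns by the numbers $u_{\ell_i}(z_i)$, whose modulus is at least $\Gamma_\mu^*$, produces a submatrix of $W$. Let $q:=\lceil(t-m)/2\rceil$. Then $q\ge\vartheta\mu/12$ and $m+q\le t-q+1$. Lemma~\ref{lem:tri}, applied to this triangular matrix and, by \eqref{eq:v}, to $V$, yields
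\[
\sigma_{m+q}(W)\ge\Gamma_\mu^*\,t^{-t/q}\ge\Gamma^*_\mu\,s^{-s/q},\qquad \sigma_q(V^{-1})\le s^{s/q}.
\]
Now use $\sigma_{m+q}(W)\le\sigma_{m+1}(WV)\,\sigma_q(V^{-1})$. Together with \eqref{eq:WV} and $2s/q\le48b/\vartheta$, this proves~\eqref{eq:rec}.

In (i) we have $n\ge K/b>(2+\vartheta)m$, and we take $\mu=n$. For (ii), start from $\mu=\lfloor(2+\vartheta)m\rfloor+1$ and iterate \eqref{eq:rec}. The index exceeds $n$ after at most $\log_2(2K)$ iterations. Hence
\[
\Gamma_\mu^*\le(2K^\gamma)^{\log_2(2K)}E_m(f)\le G_KE_m(f).
\]
Finally, (iii) follows from (ii) with $m=0$.
\end{proof}

Thus the classical method meets the stopping criterion $\norm{u_k}\le\varepsilon$ within $K=\lfloor(2+\vartheta)m\rfloor+1$ steps whenever $E_m(f)\le\varepsilon K^{-50/\vartheta}$. The bound does not involve the size of the matrix. Since rook pivoting is covered, \cite{SU26} shows that $G_K$ cannot be replaced by a polynomial in Theorem~\ref{thm:stab}. The number $2$ is sharp as well.

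\begin{example}
Let $0<\varepsilon<1$ and consider the $2m\times2m$ matrix with the rows
\[
R_1=\varepsilon e_1,\qquad R_{2i}=e_{2i-1}+e_{2i},\qquad R_{2i+1}=\tfrac12R_{2i}+\varepsilon e_{2i+1}.
\]
Started at the first row, (C) runs down the diagonal, and $u_k$ is the $k$-th column of the matrix. All $2m$ updates have size $1$, although $E_m\le\varepsilon$.
\end{example}

\subsection{Convergence for analytic kernels}
For a set $X_0$ containing the points $\xi_i$, the fill distance is
\[
h_n:=\sup_{x\in X_0}\min_{i\le n}|x-\xi_i|.
\]
Farthest point sampling gives $h_n\le c_0n^{-1/d}$ on a cube in $\R^d$ and $h_n\le c_0n^{-1/(d-1)}$ on a sphere. In the situations below, if (A) stops, then by continuity the error on $X_0\times Y$ is zero. From now on, $G_K$ refers to $b=2$ and $\vartheta=1$.

\begin{theorem}\label{thm:conv}
Let $X=X_0\subset\R^d$ be a cube, let $h_n\le c_0n^{-1/d}$, and let $Y$ be arbitrary. Assume that all $f(\cdot,y)$, $y\in Y$, are holomorphic and bounded by $1$ in a complex neighborhood $\Omega$ of $X$. Then rule (A) gives
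\[
\norm{r_k}\le C\exp(-ck^\beta),\qquad\beta:=(2d)^{-(2d+1)},
\]
where $C,c>0$ depend only on $X$, $\Omega$, and $c_0$.
\end{theorem}
\begin{proof}
Let $\mathcal P_p$ denote the polynomials of degree at most $p$. By Bernstein's theorem, a holomorphic function bounded by $1$ in $\Omega$ is within $C\e^{-cp}$ of $\mathcal P_p$ on $X$. Hence, for each $L\ge1$, there is $m_0\le CL^d$ with $E_{m_0}(f)\le\e^{-L}$. By \eqref{eq:aca} and \eqref{eq:v}, each $r_k(\cdot,y)$ is holomorphic and bounded by $2^k$ in $\Omega$.

We first show that refining the set of rows reduces the numerical rank of the remainder. Let $k$ be odd or zero, and suppose that $E_m(r_k)\le\varepsilon$ with $\varepsilon\ge\e^{-L}$. We claim that for $K\ge C_1(k+L)^{2d}$, with $C_1$ large enough,
\begin{equation}\label{eq:round}
E_{\lfloor m/\sqrt L\rfloor}(r_K)\le\big(1+(6m)^{1+6\sqrt L}\big)(1+3KG_K)\,\varepsilon.
\end{equation}
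Choose $p$ of the order $k+L$ such that every $r_k(\cdot,y)$ is within $\e^{-L}/3$ of $\mathcal P_p$, and put $n=\lceil K/2\rceil$. For large $C_1$, the number $p^2h_n$ is so small that Markov's inequality gives $\norm\pi\le2\max_{i\le n}|\pi(\xi_i)|$ for $\pi\in\mathcal P_p$. By duality there are weights $c_i(x)$ with $\sum_i|c_i(x)|\le2$ such that the operator
\[
Tg(x):=g(x)-\sum_{i\le n}c_i(x)g(\xi_i)
\]
annihilates $\mathcal P_p$. Letting $T$ act in the variable $x$, we have $\norm T\le3$, $\norm{Tr_k}\le\varepsilon$, and $Tr_K=r_K$.

The steps $k+1,\dots,K$ are a run for $r_k$ with look-ahead of length $2$. By Theorem~\ref{thm:stab}, the set $S$ of those steps with $\norm{u_i}>G_K\varepsilon$ has $s\le6m$ elements. Therefore
\[
r_K=Tr_K=g-\sum_{i\in S}(Tu_i)\,v_i,\qquad\norm g\le(1+3KG_K)\varepsilon.
\]
If $S$ is empty, this proves the claim. Otherwise let $V=[v_i(y_l)]_{i,l\in S}$. The columns $y_l$ of $r_K$ vanish, which determines the functions $Tu_i$ and gives
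\[
r_K(x,y)=g(x,y)-[g(x,y_l)]_{l\in S}^T\,V^{-1}\,[v_i(y)]_{i\in S}.
\]
Let $q=\lfloor m/\sqrt L\rfloor+1$. By Lemma~\ref{lem:tri}, $V^{-1}$ is the sum of a matrix of rank less than $q$ and a matrix of spectral norm at most $s^{s/q}$. Since $s/q\le6\sqrt L$, \eqref{eq:round} follows.

Now let $K$ be large and put $L=c_1K^\beta$ with a small constant $c_1$. Start from $k_0=0$, $m=m_0$, and $\varepsilon=\e^{-L}$. Apply \eqref{eq:round} $2d+1$ times, passing from $k_i$ to the least odd $k_{i+1}\ge C_1(k_i+L)^{2d}$. As $k_{2d+1}\le CL^{1/\beta}\le K$, the last application may end at step $K$ instead. The final rank is at most $CL^d/L^{d+1/2}<1$, so it is zero. Each application multiplies $\varepsilon$ by at most $\exp(C\sqrt L\log L)$. Hence $\norm{r_K}\le\e^{-L/2}$ for large $K$. For bounded $K$, use $\norm{r_K}\le2^K$.
\end{proof}

We do not claim that $\beta$ is optimal. A much better rate results when the column maxima are sought in a set larger than $X_0$.

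\begin{theorem}\label{thm:rate}
Let $X_0\subset X$ be a cube or a sphere in $\R^d$, with $\xi_i\in X_0$ and $h_n\to0$. Assume that there are a complex neighborhood $\Omega$ of $X_0$ and a constant $C_0$ with the following property. Every finite linear combination $g$ of the functions $f(\cdot,y)$ extends holomorphically from $X_0$ to $\Omega$, and
\begin{equation}\label{eq:H}
\sup_\Omega|g|\le C_0\sup_X|g|.
\end{equation}
Then there are $C>0$ and $0<\lambda<1$, depending only on $X_0$, $\Omega$, and $C_0$, such that rule (A) gives
\[
\sup_{X_0\times Y}|r_k|\le CkG_k\,\lambda^{1/h_{\lceil k/2\rceil}}\norm f.
\]
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:stab} and \eqref{eq:H}, $r_k(\cdot,y)$ is bounded by $CkG_k\norm f$ in $\Omega$. It remains to prove $|g|\le C\lambda^{1/h}$ on $X_0$ for a holomorphic $g$ which is bounded by $1$ in $\Omega$ and vanishes on a subset of $X_0$ with fill distance $h$.

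We use \cite[Lemma~1]{MN92}: there are $A,B>1$, depending only on the dimension, with the following property. If a cube is divided into equal subcubes, at least $B(p+1)$ along each edge, and a subset $Z$ meets each subcube, then $\norm\pi\le A^{p+1}\sup_Z|\pi|$ on the cube for all $\pi\in\mathcal P_p$. Cover $X_0$ by finitely many cubes in $X_0$, using analytic charts in the case of a sphere. Choose them so small that the Taylor polynomials of $g$ of degree $p$ have error at most $C(2A)^{-p}$. With $p=\lfloor c/h\rfloor$ and $h$ small, we obtain $|g|\le C(1+A^{p+1})(2A)^{-p}\le C'2^{-p}$.
\end{proof}

\subsection{Application to $|x-y|^{-\alpha}$}
Condition \eqref{eq:H} is trivial if $X$ contains $\Omega$, that is, if the kernel may be evaluated at complex points. For the kernels of potential theory, real points suffice. Let $B_R$ be the open ball of radius $R$ about $0$ in $\R^d$. The remainder \eqref{eq:aca} is defined for every $x$ at which the kernel is defined.

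\begin{corollary}\label{cor:riesz}
Let $f(x,y)=|x-y|^{-\alpha}$ with $\alpha>0$, let $0<\rho<R<R'$, and let $Y\subset\R^d\setminus B_{R'}$ be closed. Apply rule (A) on $X=X_0\cup\Sigma$, where the $\xi_i$ are obtained by farthest point sampling of $X_0$.
\begin{itemize}
\item[(i)] If $\alpha=d-2$, $X_0=\partial B_\rho$, and $\Sigma=\partial B_R$, then $|r_k|\le C\exp(-ck^{1/(d-1)})$ on $\overline B_\rho\times Y$.
\item[(ii)] If $\alpha>d-2$, $X_0\subset B_\rho$ is a cube, and $\Sigma$ is the sphere of radius $R$ about $0$ in $\R^{d+1}\supset\R^d$, then $|r_k|\le C\exp(-ck^{1/d})$ on $X_0\times Y$.
\end{itemize}
The constants do not depend on $Y$.
\end{corollary}
\begin{proof}
Since $kG_k=\exp(O(\log^2k))$, it suffices to verify \eqref{eq:H}. In (i) this follows from Poisson's formula for $B_R$, and the maximum principle carries the estimate from $\partial B_\rho$ to $\overline B_\rho$.

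In (ii) we use the extension familiar from \cite{CS07}. Let $a=\alpha+1-d>-1$. For $y\in\R^d$, the function $z\mapsto|z-y|^{-\alpha}$ on $\R^{d+1}\setminus\{y\}$ is even in $z_{d+1}$ and solves $\operatorname{div}(|z_{d+1}|^a\nabla g)=0$. For $0\ne x\in B_R$, the Green function of the ball bounded by $\Sigma$ is therefore a constant multiple of
\[
|z-x|^{-\alpha}-\Big(\frac{|x|}R\,\Big|z-\frac{R^2x}{|x|^2}\Big|\Big)^{-\alpha}.
\]
In Green's identity the hyperplane $z_{d+1}=0$ does not contribute, since $|z_{d+1}|^a\partial_{d+1}g=O(|z_{d+1}|^{a+1})$ for smooth even $g$. We obtain
\[
g(x)=c\int_\Sigma\frac{R^2-|x|^2}{|z-x|^{\alpha+2}}\,g(z)\,|z_{d+1}|^a\,dS(z),\qquad x\in B_R.
\]
The weight is integrable, and the kernel is holomorphic in $x$ near $X_0$, uniformly in $z\in\Sigma$. This gives \eqref{eq:H}.
\end{proof}

\section{Divergence for prescribed rows}\label{sec:div}
In this section $d\ge3$, $\alpha>0$, and $f(x,y)=|x-y|^{-\alpha}$. The set $X\subset\R^d$ is compact with $0$ as an interior point, and $D$ is a closed ball disjoint from $X$. We fix an arbitrary sequence $x_1,x_2,\dots$ of distinct points of $X$ and write $f_i:=f(x_i,\cdot)$. The functions $1,f_1,f_2,\dots$ are linearly independent on every open subset of $D$, as is seen by continuing them to their singularities.

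For a finite set $A\subset D$ let
\[
\Delta(A):=\det[f_i(y)]_{i\le|A|,\,y\in A},\qquad\Delta(\emptyset):=1,
\]
which is defined up to sign. If the rows are $x_1,\dots,x_k$ and $A=\{y_1,\dots,y_k\}$, then
\begin{equation}\label{eq:ratio}
|r_k(x_{k+1},y)|=|\Delta(A\cup\{y\})/\Delta(A)|,\qquad y\notin A.
\end{equation}
For a signed measure $\nu=\sum_j\omega_j\delta_{z_j}$ we write
\[
\nu(g):=\sum_j\omega_jg(z_j),\qquad|\nu|:=\sum_j|\omega_j|,\qquad U_\nu(x):=\nu(f(x,\cdot)).
\]
We call $\nu\neq0$ an \emph{$N$-annihilator} if $\nu(f_i)=0$ for $i\le N$ and if the map from the weights and positions $(\omega_j,z_j)_j$ to $(\nu(f_i))_{i\le N}$ has a derivative of rank $N$ at $\nu$.

Linear algebra alone requires $N+1$ atoms to annihilate $N$ functions. We will construct an annihilator with only about $2N/3$ atoms whose potential is not too small. Each of the remaining $N/3$ steps is then used to nearly double the error.

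\subsection{Annihilators with few atoms}
The first lemma is a form of analytic path following; compare \cite{BT03}.

\begin{lemma}\label{lem:cont}
Let $F(\tau,p)\in\R^N$ and $J(\tau,p)\in\R$ be real analytic near $[0,1]\times S^N$, with $F$ odd and $J$ even in $p$. Call a zero $(\tau,p)\in(0,1)\times S^N$ of $F$ \emph{good} if $J(\tau,p)\ne0$ and $p$ is a regular point of $F(\tau,\cdot)|_{S^N}$. If there is exactly one antipodal pair of good zeros for all small $\tau>0$, then there is a good zero for all but finitely many $\tau\in(0,1)$.
\end{lemma}
\begin{proof}
A zero is good if and only if the analytic function $\tilde J:=J\det[\partial_pF;\,p^T]$ does not vanish there. So the good zeros form a bounded semianalytic set with discrete fibers over $\tau$. Outside finitely many values of $\tau$, such a set is a finite union of graphs of analytic functions, which have convergent Puiseux expansions at their endpoints \cite{BM88,DM96}.

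Let $\tau_*\in(0,1)$ be an exceptional value. Each half-branch ending at $\tau_*$, from the left or the right, has the form
\[
\tau=\tau_*\pm s^l,\qquad p=P(s),\qquad s>0\text{ small},
\]
where $P$ is analytic at $0$ and $l$ is minimal. Replace $s$ by $-s$. Along the resulting arc $F$ still vanishes identically and $\tilde J$ does not, so this is again a half-branch of good zeros. It is different from the first because $l$ is minimal. It is also different from the antipode of the first, because it has the same limit $P(0)$. We have thus defined an involution without fixed points on the antipodal pairs of half-branches. Hence the number of antipodal pairs of good zeros has the same parity on both sides of $\tau_*$, and it is always odd.
\end{proof}

Fix an open ball $D'\subset D$. For $z\ne0$ write $z^*=z/|z|^2$. Choose a two-dimensional subspace $\Pi$ which meets $D'$ and is orthogonal to none of the countably many non-zero vectors
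\[
(x_i-x_l)^*,\qquad(x_i-x_l)^*-(x_i-x_{l'})^*\qquad(i,l,l'\text{ distinct}).
\]
Let $e_1,e_2$ be an orthonormal basis of $\Pi$, and let $e_3\perp\Pi$ be a unit vector.

Let $n\ge2$ and $N=3n-1$. Given centers $c=(c_1,\dots,c_n)$, widths $\delta=(\delta_1,\dots,\delta_n)$, and $p=(a_j,w_j)_{j\le n}\in(\R\times\Pi)^n=\R^{N+1}$, define a measure with $2n$ atoms by
\begin{equation}\label{eq:nu}
\nu(g):=\sum_{j=1}^n\Big(a_j\frac{g(z_j^+)+g(z_j^-)}2+\frac{g(z_j^+)-g(z_j^-)}{2\delta_j}\Big),\qquad z_j^\pm:=c_j\pm\delta_jw_j.
\end{equation}
The map $F(c,\delta,p):=(\nu(f_i))_{i\le N}$ is odd in $p$ and analytic, also where some $\delta_j=0$. At $\delta=0$ it is linear in $p$:
\[
F(c,0,p)=H(c)p,\qquad(H(c)p)_i=\sum_j\big(a_jf_i(c_j)+w_j\cdot\nabla f_i(c_j)\big).
\]
Let $J(c,\delta,p)$ be the product of all $\Delta(A)^2$ and all $\Delta(A)^2-\Delta(A')^2$. Here $A\ne A'$ run through the proper subsets of the $2n$ labeled atoms, with $|A|=|A'|$. The function $J$ is even in $p$ and involves only $f_1,\dots,f_{2n-1}$.

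If $H(c)$ has rank $N$ and $0\ne p_0\in\ker H(c)$, the solutions $(\delta,p)$ of $F=0$ near $(0,p_0)$ form a manifold. We call $c$ \emph{non-degenerate} if $H(c)$ has rank $N$ and $J$ does not vanish identically on the germ of this manifold. The substitution $(\delta,p)\mapsto(\delta/s,sp)$ multiplies $F$ by $s$ and leaves the atoms unchanged. So the choice of $p_0$ is irrelevant, and $p$ may be normalized in any way.

\begin{lemma}\label{lem:nondeg}
The non-degenerate centers are dense in $(D')^n$.
\end{lemma}
\begin{proof}
We let all variables be complex. The functions $f_i(y)=((y-x_i)\cdot(y-x_i))^{-\alpha/2}$ continue analytically off the cones on which the base vanishes. Let $c$ range over the universal covering of the set of centers which avoid these $N$ cones. This is a connected complex manifold.

Where $H(c)$ has rank $N$, a local linear normalization makes $p$ a holomorphic function of $(c,\delta)$. Degeneracy then means that all Taylor coefficients of $J$ with respect to $\delta$ vanish at $c$, which is an analytic condition. The set where the rank is $N$ is connected, being the complement of an analytic subset. By the identity theorem it suffices to find one non-degenerate complex $c$.

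Put $\zeta=e_1+\mathrm ie_2$, so that $\zeta\cdot\zeta=0$ and $\zeta\cdot\bar\zeta=2$. Let $i(j):=2n-1+j$ for $j\le n$. On the complex line $\Lambda_j=\{x_{i(j)}+t\zeta\}$ and for small $t$, the branches of $f_l$, $l\ne i(j)$, which are positive at $x_{i(j)}$ are
\[
f_{l,j}(t)=|x_{i(j)}-x_l|^{-\alpha}\big(1+2t\,\zeta\cdot(x_{i(j)}-x_l)^*\big)^{-\alpha/2}.
\]
By the choice of $\Pi$, the numbers $\zeta\cdot(x_{i(j)}-x_l)^*$ are non-zero and distinct. Comparing Taylor coefficients shows that
\begin{equation}\label{eq:indep}
1,f_{1,j},\dots,f_{2n-1,j}\quad\text{are linearly independent for each }j.
\end{equation}
These branches are reached by moving $c_j$ along a real path into a small complex ball about $x_{i(j)}$. In this ball we set
\[
c_j=x_{i(j)}+t_j\zeta+\varepsilon\bar\zeta,\qquad w_j=b_j\zeta+\varepsilon b_j'\bar\zeta,
\]
with small $t_j\ne0$ and $\varepsilon>0$. Then
\[
f_{i(j)}(z_j^\pm)=\kappa_j^{-1}(t_j\pm\delta_jb_j)^{-\alpha/2}(1\pm\delta_jb_j')^{-\alpha/2},\qquad|\kappa_j|=(4\varepsilon)^{\alpha/2}.
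\]
Multiply the equation $F_{i(j)}=0$ by $\kappa_j$, and regard the $\kappa_j$ as independent parameters. The resulting system is holomorphic near $\varepsilon=0$, $\kappa=0$, $\delta=0$. At this point it reads
\begin{align}
\sum_{j=1}^n\big(a_jf_{l,j}(t_j)+b_jf_{l,j}'(t_j)\big)&=0,\qquad l\le2n-1,\label{eq:lim1}\\
a_j-\frac\alpha2\Big(\frac{b_j}{t_j}+b_j'\Big)&=0,\qquad j\le n.\label{eq:lim2}
\end{align}
On a space of analytic functions of one variable of dimension at least two, the value and the derivative at a generic point are independent functionals, since a Wronskian does not vanish identically. On a space of dimension one, the value at a generic point is non-zero. Imposing such conditions successively and using \eqref{eq:indep}, we see that for generic $t$ the matrix of \eqref{eq:lim1} becomes invertible after deleting the column of any one $b_j$. So \eqref{eq:lim1} has a one-dimensional solution space, on which no $b_j$ vanishes identically. The equations \eqref{eq:lim2} determine the $b_j'$.

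Normalize by $b_1=1$. The implicit function theorem gives a solution $(a,b,b')$ which is holomorphic in $(t,\delta,\varepsilon,\kappa)$ on a polydisc. For $\varepsilon=0$ and $\kappa=0$, the atoms lie on the lines $\Lambda_j$ and have the coordinates $t_j\pm\delta_jb_j$. Since all $b_j\ne0$, these coordinates fill an open subset of $\C^{2n}$ as $(t,\delta)$ varies.

On this open set $J\not\equiv0$. Indeed, expanding along a column and using \eqref{eq:indep} shows by induction that each $\Delta(A)$ is a non-constant function of each of its points. On the other hand, $\Delta(A')$ does not depend on the points of $A\setminus A'$. So no factor of $J$ vanishes identically.

Fix $(t,\delta)$ with $J\ne0$. This persists for small $\varepsilon>0$ and the corresponding values of $\kappa_j$. For the associated $c$, the matrix $H(c)$ has rank $N$, and $J$ is a non-zero holomorphic function of $\delta$ on a polydisc about $0$. Hence $c$ is non-degenerate.
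\end{proof}

\begin{lemma}\label{lem:ann}
There is a constant $C$ such that for all large $n$ there is a $(3n-1)$-annihilator $\nu$ with exactly $2n$ atoms, all in $D'$, which satisfies
\begin{equation}\label{eq:pot}
|\nu|\le Cn^{3/2},\qquad\sup_X|U_\nu|\ge\exp(-Cn^{2/3}).
\end{equation}
Moreover, the numbers $|\Delta(A)|$, $A\subsetneq\supp\nu$, are non-zero, and they are distinct for different sets of equal cardinality.
\end{lemma}
\begin{proof}
Let $h=c_2n^{-1/2}$ with a small constant $c_2$. Choose points $c_j^0\in\Pi\cap D'$, $j\le n$, whose distances from each other and from $\partial D'$ are at least $h$. We first prove \eqref{eq:pot} for \emph{every} measure \eqref{eq:nu} with $c=c^0$, $p\in S^N$, and $\delta\in[h/16,h/4]^n$. The bound on $|\nu|$ is immediate.

Choose $\rho$ so small that $[-2\rho,2\rho]^d\subset X$ and that $U_\nu$ is holomorphic and bounded by $C|\nu|$ on the polydisc of radius $2\rho$. Let $M$ be the maximum of $|U_\nu|$ on the polydisc of radius $\rho$. The two-constants theorem, applied in one variable after another, gives a constant $\theta\in(0,1)$ with
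\begin{equation}\label{eq:two}
M\le(C|\nu|)^{1-\theta}\,\sup_X|U_\nu|^\theta.
\end{equation}
Let $\mu$ be the image of the measure $|y|^{-\alpha}\nu$ under $y\mapsto y^*$. It is supported in $\Pi$. For a unit vector $\omega\in\Pi$, the vector $\omega+\mathrm ie_3$ is isotropic, so that
\[
U_\nu\big(s(\omega+\mathrm ie_3)\big)=\int(1-2s\,\omega\cdot y)^{-\alpha/2}\,d\mu(y),\qquad|s|\le\rho.
\]
Cauchy's estimate and $|\binom{-\alpha/2}{q}|\ge\min\{1,\alpha/2\}^q$ yield $|\int(\omega\cdot y)^q\,d\mu|\le MC^q$ for all $q\ge0$. Summing the exponential series, we find that the Fourier transform of $\mu$ on $\Pi$ satisfies $|\hat\mu(\eta)|\le M\e^{C|\eta|}$. Also $|\hat\mu|\le Cn^{3/2}$.

One of the $3n$ coordinates of $p$ has modulus at least $(3n)^{-1/2}$. It equals $\nu(\psi)$, where $\psi(y)$ is $1$ or $(y-c_j^0)\cdot e_l$, multiplied by a smooth cut-off function of $(y-c_j^0)/h$ which equals $1$ on the disc of radius $1/4$ and vanishes outside the disc of radius $1/2$. Define $\chi(y^*)=|y|^\alpha\psi(y)$. Then $\nu(\psi)=\mu(\chi)$ and $|\hat\chi(\eta)|\le Ch^2(1+h|\eta|)^{-20}$. Splitting Parseval's integral at $|\eta|=n^{2/3}$ gives
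\[
(3n)^{-1/2}\le CM\exp(Cn^{2/3})+Cn^{3/2}(hn^{2/3})^{-18}.
\]
The last term is $O(n^{-3/2})$. Hence $M\ge\exp(-Cn^{2/3})$ for large $n$, and \eqref{eq:two} proves \eqref{eq:pot}.

By compactness, \eqref{eq:pot} remains true, with a larger constant, for all $c$ close enough to $c^0$. By Lemma~\ref{lem:nondeg} we may take such a $c$ non-degenerate. For small real $\delta$, the zeros of $F(c,\delta,\cdot)$ on $S^N$ are two regular points $\pm p(\delta)$, and $J(c,\delta,p(\delta))$ is a non-zero power series in~$\delta$. Choose $\hat\delta\in[h/8,h/4]^n$ at which its lowest homogeneous part does not vanish. Lemma~\ref{lem:cont}, applied with $\delta=\tau\hat\delta$, provides a good zero with $\tau\in(1/2,1)$.

The corresponding measure $\nu$ is an $N$-annihilator, because the zero is regular and $F$ depends on $p$ only through the weights and positions. The condition $J\ne0$ shows that the atoms are distinct and gives the assertion on the minors. In particular, no proper subset of the atoms supports a non-zero measure which annihilates $f_1,\dots,f_N$, so all $2n$ weights are non-zero.
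\end{proof}

\subsection{Amplification of the error}
Fix $N$ and let $k\le N$. A \emph{$k$-configuration} is a set $Y$ of $k+1$ interior points of $D$, together with an $N$-annihilator $\nu$ on $Y$, such that partial pivoting on $Y$ with the rows $x_1,\dots,x_k$ has a unique, non-zero pivot in each step. Zero weights are allowed. Let $y_*$ be the point which is left over, and let $\omega_*$ be its weight. Then $\omega_*\ne0$, since $\Delta(\{y_1,\dots,y_k\})\ne0$.

The function $r_k(x,\cdot)$ differs from $f(x,\cdot)$ by a combination of $f_1,\dots,f_k$, and it vanishes at the pivots. Applying $\nu$ to it gives
\begin{equation}\label{eq:last}
r_k(x,y_*)=U_\nu(x)/\omega_*.
\end{equation}

\begin{lemma}\label{lem:split}
Let a $k$-configuration with $k<N$ be given, and let $\varepsilon>0$. Then there is a $(k+1)$-configuration whose point set is within Hausdorff distance $\varepsilon$ of the given one, whose potential differs from $U_\nu$ by at most $\varepsilon$ on $X$, and whose left-over weight has modulus at most $(\frac12+\varepsilon)|\omega_*|$.
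\end{lemma}
\begin{proof}
Collect the weights and positions in a vector $\mathbf v$ with initial value $\mathbf v^0$. Replace the atom $\omega_*\delta_{y_*}$ by
\[
\omega_*\big((1-\theta)\delta_{y_*}+\theta\delta_{y_*+z}\big),\qquad|\theta|\le1.
\]
For $z=0$ or $\theta=0$ this does not change the measure. Freeze all but $N$ suitable coordinates of~$\mathbf v$. By the implicit function theorem and compactness in $\theta$, there is an analytic function $\mathbf v(z,\theta)$, defined for $z$ in a small ball and $|\theta|<1$, such that the new measure is an $N$-annihilator and
\[
\mathbf v(0,\theta)=\mathbf v(z,0)=\mathbf v^0.
\]
For small $z$, the first $k$ pivots are the displaced old ones, and they are still unique.

Let $g:=r_k(x_{k+1},\cdot)$, formed with the displaced pivots. This is a non-trivial combination of $f_1,\dots,f_{k+1}$ which vanishes at these pivots. Since $k+1\le N$, the new measure annihilates $g$, that is,
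\begin{equation}\label{eq:bal}
(1-\theta)\,g(y_*)+\theta\,g(y_*+z)=0.
\end{equation}
The value $g(y_*+z)$ is an analytic function of $(z,\theta)$. It does not vanish identically: for $\theta=0$, neither $g$ nor $y_*$ depends on $z$, and $g$ does not vanish on an open set. So we can choose $z\ne0$ arbitrarily small and $\theta<1/2$ arbitrarily close to $1/2$ with $g(y_*+z)\ne0$. By \eqref{eq:bal}, $y_*+z$ is the unique next pivot. The point $y_*$ is left over again, now with weight $(1-\theta)\omega_*$. Letting $z\to0$ makes all other changes as small as required.
\end{proof}

Let $\mathcal K(D)$ be the complete metric space of non-empty compact subsets of $D$ with the Hausdorff distance.

\begin{theorem}\label{thm:div}
Let $d\ge3$, $\alpha>0$, and $f(x,y)=|x-y|^{-\alpha}$. Let $X\subset\R^d$ be compact with non-empty interior, let $D$ be a closed ball disjoint from $X$, and let $x_1,x_2,\dots$ be distinct points of $X$. Then the following holds for all $Y$ in a dense $G_\delta$ subset of $\mathcal K(D)$. The recursion \eqref{eq:aca} on $X\times Y$ with the rows $x_1,x_2,\dots$ never meets a vanishing row, and, however ties are broken,
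\[
\norm{r_k}>(5/4)^k\qquad\text{for infinitely many }k.
\]
For infinitely many $k$, the same inequality holds for some set $Y\subset D$ of $k+1$ points.
\end{theorem}
\begin{proof}
After a translation, $0$ is an interior point of $X$. Let $P$ be a finite set of interior points of $D$, and let $D'\subset D$ be a small ball about one of them. For large $n$ and $N=3n-1$, take $\nu$ from Lemma~\ref{lem:ann}. The set $Y=\supp\nu$ has the following property.
\begin{itemize}
\item[$(*)$] For the sets $A\subset Y$ which do not contain $\supp\nu$, the numbers $|\Delta(A)|$ are non-zero, and they are distinct for different sets of equal cardinality.
\end{itemize}
Adding a generic point $y$ to $Y$ preserves $(*)$. Indeed, $\Delta(A\cup\{y\})$ is a combination of $f_1(y),\dots,f_{|A|+1}(y)$ with leading coefficient $\pm\Delta(A)$. These functions of $y$ are non-constant, and no two of them agree up to sign. We use this to add, with weight zero, one point near each point of $P$. Now $|Y|=2n+|P|$.

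Consider one of the first $|Y|-1$ steps on $Y$, and assume inductively that the earlier pivots do not cover $\supp\nu$. At least two points are still available. At most one of them completes $\supp\nu$, and the remainder vanishes there by \eqref{eq:ratio}. By $(*)$, the values at the other available points have non-zero and distinct moduli. So the pivot is unique and non-zero, and the induction continues. We have obtained a $(2n+|P|-1)$-configuration.

Apply Lemma~\ref{lem:split} $n-|P|$ times with sufficiently small $\varepsilon$. The result is an $N$-configuration, whose point set is as close to $P$ as we wish if $D'$ was chosen small. By \eqref{eq:pot} and \eqref{eq:last}, it satisfies
\[
\norm{r_N}\ge2^{n-|P|}\exp(-Cn^{2/3})>(5/4)^N
\]
for large $n$, because $(5/4)^3<2$. This proves the last assertion.

The $N$ pivots of this configuration are unique and non-zero. By induction on the step, every compact set sufficiently close to it has its first $N$ pivots close to these, for any tie-breaking. Such a set also contains a point close to $y_*$. Hence $\norm{r_N}>(5/4)^N$ holds on a neighborhood in $\mathcal K(D)$. The finite sets $P$ are dense in $\mathcal K(D)$. So for each $K$ there is an open dense set of $Y$ for which the inequality holds with some $N\ge K$ and no row vanishes before step $N$. Baire's theorem completes the proof.
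\end{proof}

\begin{remark}
The theorem covers every rule which determines a sequence of distinct rows from $X$ alone. In particular, if $X$ is a cube and the $\xi_i$ come from farthest point sampling, then (P) diverges for generic $Y\in\mathcal K(D)$, whereas (A) converges for every $Y\in\mathcal K(D)$ by Theorem~\ref{thm:conv}.

The remainder is an interpolation error,
\begin{equation}\label{eq:lag}
r_k(x,y)=f(x,y)-\sum_{i=1}^kL_i(x)f(x_i,y),
\end{equation}
with Lagrange functions $L_i$ in the span of $f(\cdot,y_1),\dots,f(\cdot,y_k)$; see \cite{Be08}. Hence $\sup_X\sum_i|L_i|\ge\norm{r_k}/\norm f-1$. The linear growth of this Lebesgue constant reported in \cite{BBF20} therefore does not hold in general.

The sets $Y$ constructed above are strongly clustered and depend on the rows. We do not decide whether (P) converges when $Y$ is, for example, a ball.
\end{remark}

\section{Consequences for $\mathcal H^2$-matrix approximations}\label{sec:H2}
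The error bounds for nested bases in \cite{BBF20} involve Lebesgue constants and norms of transfer matrices. For $\alpha=d-2$, Corollary~\ref{cor:riesz} allows us to dispense with both. The use of auxiliary surfaces and of Green's representation follows \cite{YBZ04,BC16}.

Apply Corollary~\ref{cor:riesz}(i) with $\rho=2$, $R=9/4$, $R'=5/2$, and $Y=\R^d\setminus B_{5/2}$. Let $\mathcal Ig:=\sum_ig(x_i)L_i$ be the interpolation operator from \eqref{eq:lag}.

\begin{lemma}\label{lem:op}
For $0<\varepsilon<1/2$ there is $k=O(|\log\varepsilon|^{d-1})$ such that every function $g$ which is harmonic and bounded in $B_3$ satisfies $\sup_{B_2}|g-\mathcal Ig|\le\varepsilon\sup_{B_3}|g|$.
\end{lemma}
\begin{proof}
Let $\chi\in C_0^\infty(B_3)$ equal $1$ on $B_{5/2}$. On $B_{5/2}$ we have $g=\int f(\cdot,y)\varrho(y)\,dy$, where $\varrho$ is a constant multiple of the Laplacian of $\chi g$. This density is supported in $Y$, and $\norm\varrho_{L^1}\le C\sup_{B_3}|g|$ by the interior gradient estimate. Now $g-\mathcal Ig=\int r_k(\cdot,y)\varrho(y)\,dy$.
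\end{proof}

Consider a matrix with entries $a_{ij}=\iint f(x,y)\varphi_i(x)\psi_j(y)\,dy\,dx$ and cluster trees with at most $L$ levels. Assume that each cluster $t$ has an open ball $B^t$ such that the concentric ball $2B^t$ contains the supports belonging to $t$, and that $3B^{t'}\subset2B^t$ for the sons $t'$ of $t$. The balls circumscribed about the cells of an octree have this nesting property. Call $t\times s$ admissible if $3B^t$ and $3B^s$ have positive distance. Let $\mathcal I_t$ be the translated and dilated copy of $\mathcal I$ which belongs to $B^t$.

For an entry of an admissible block, let $t=t_0,\dots,t_l$ be the path to the leaf containing $i$. Replace $f$ by its image under $\mathcal I_{t_l}\cdots\mathcal I_{t_0}$ in $x$ and under the corresponding operator in $y$, and call the resulting entry $\tilde a_{ij}$. This defines an $\mathcal H^2$-matrix of rank $k$. Its coupling matrices consist of values of $f$, and its transfer matrices consist of the values of the father's Lagrange functions at the son's nodes.

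\begin{corollary}
Let $\alpha=d-2$ and $k=O(|\log\varepsilon|^{d-1})$ be as in Lemma~\ref{lem:op}. Under the above assumptions, on every admissible block $t\times s$,
\[
|a_{ij}-\tilde a_{ij}|\le\big((1+\varepsilon)^{2L}-1\big)\,\norm{\varphi_i}_{L^1}\norm{\psi_j}_{L^1}\sup_{3B^t\times3B^s}f.
\]
\end{corollary}
\begin{proof}
Let $g_0$ be harmonic in $3B^t$ and bounded by $1$, and put $g_{m+1}=\mathcal I_{t_m}g_m$. By Lemma~\ref{lem:op} and induction, $g_m$ is harmonic and bounded by $(1+\varepsilon)^m$ in $3B^{t_m}$, and $|g_{m+1}-g_m|\le\varepsilon(1+\varepsilon)^m$ in $2B^{t_m}$. Hence $|g_{l+1}-g_0|\le(1+\varepsilon)^L-1$ in $2B^{t_l}$. Apply this to $f$ in the variable $x$, then to the result in the variable $y$, and integrate.
\end{proof}

\end{document}
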